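# A Short Proof of the Semidefinite-Condition Theorem for Gaussian Compression under Individual Distortion Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** When each component of a vector Gaussian source has its own distortion constraint, the rate-distortion function (RDF) equals the Hadamard lower bound exactly under a semidefinite condition (SDC). For two-type correlation (2TC) covariances with non-negative correlations, Chen et al. reduced the SDC to three scalar inequalities and evaluated the RDF on that region. Their proof uses a determinant formula and a case analysis of principal minors. We prove the theorem by applying one quadratic identity twice. The argument also covers the boundary points where denominators in the inequalities vanish. For arbitrary positive definite covariances, we also prove their bounds on the dimension of the optimal reconstruction by a direct perturbation, without duality.

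## I. Introduction

The components of a data vector are often correlated and seldom equally important. Rate-distortion theory describes the cost of compressing them jointly, once a fidelity criterion is chosen [3]. Two criteria are common for the mean squared errors $d_1,\dots,d_N$.

- **Sum distortion criterion:** Only $\sum_i d_i$ is bounded. For Gaussian sources, reverse water-filling solves the problem.
- **Individual distortion criteria:** Each error has its own bound $d_i\le e_i$. This is the setting considered here.

Let $\mathsf K$ be the source covariance and let $\mathsf E=\operatorname{diag}(e_1,\dots,e_N)$. Xiao and Luo [4] expressed the RDF as a determinant maximization problem. Hadamard's inequality then gives

$$
R(\mathsf e)\ge \frac12\log\frac{\det\mathsf K}{\det\mathsf E},\tag{1}
$$

with equality exactly under the SDC

$$
\mathsf K\succeq\mathsf E.\tag{2}
$$

Chen, Gao, Shi, Wu, Caire, Poor and Zhang [1, Theorem 3] made both the SDC and the resulting rate explicit for 2TC covariances with non-negative correlations. We regard this as the main theorem of [1], since it gives the rate formula and underlies the two theorems that follow it.

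Their proof first computes $\det(\mathsf K-\mathsf\Gamma)$ for diagonal $\mathsf\Gamma$, using the determinant and inverse of an arrowhead matrix and the matrix determinant lemma. It then examines all principal minors of $\mathsf K-\mathsf E$, with cases according to the index set and the signs of the factors. Finally, it reduces these conditions to three.

We reprove this result as Theorem 2 without any of those steps. Starting from components $3,\dots,N$, we add component 2 and then component 1. Each addition is decided by a quadratic form in two variables, one for the new component and one for a weighted mean of the earlier ones. Thus the two complicated inequalities in the theorem are instances of the same inequality. The rate formula takes one row reduction.

The tools are classical. Our quadratic identity is an inverse-free instance of the Schur complement test [5], and its weights are those of inverse-variance averaging. The closest use of averaging that we know is by Roustant and Deville [6], who test block correlation matrices for positivity through unweighted group means.

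For arbitrary $\mathsf K\succ0$, Theorem 1 and Corollary 1 recover the results of [1, Theorems 1 and 2] on the dimension of the optimal reconstruction. The extended version [2] of [1] proves the dimension bound from the Karush–Kuhn–Tucker conditions, by finding a subspace on which $\mathsf K-\mathsf E$ is positive definite. We use the same subspace strategy, but replace strong duality and the multipliers by one explicit perturbation.

The 2TC result also appears in [2, Theorem 4]. We have consulted only the opening sections of [2], which include the proof sketch of the dimension bound, so our step-by-step comparison for the 2TC result is with [1]. No result of [1] or [2] is used below, and Section IV is independent of Section III.

*Notation:* The all-ones vector is $\mathbf 1$, and $\delta_i$ is the $i$-th coordinate vector. For a symmetric matrix $\mathsf A$, we write $\mathsf r(\mathsf A)$ for its rank, $n_+(\mathsf A)$ for its number of positive eigenvalues, and $\mathsf A[\mathcal I]$ for its principal submatrix on $\mathcal I$. Also, $[x]^+=\max\{x,0\}$.

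## II. System Model

### A. Setup

The source is $\mathbf x\sim\mathcal N(0,\mathsf K)$ in $\mathbb R^N$, where $\mathsf K\succ0$ has unit diagonal. The distortion constraints form a vector $\mathsf e\in(0,1]^N$. These are the standing assumptions of [1].

### B. Definition of RDF

The RDF $R(\mathsf e)$ is the infimum of the rates at which long i.i.d. blocks of the source can be encoded with asymptotic mean squared error at most $e_i$ in each component $i$. The source coding theorem, in its form for several distortion constraints (see [3], [4]), states that

$$
R(\mathsf e)=\inf\big\{I(\mathbf x;\widehat{\mathbf x}):\ \mathbb E[(x_i-\widehat x_i)^2]\le e_i\text{ for all }i\big\}.\tag{3}
$$

We recall the standard reason why the SDC gives equality in Eq. (1). Conditioning reduces entropy, and Gaussians maximize entropy for a given second moment. Hence every admissible $\widehat{\mathbf x}$ satisfies

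$$
I(\mathbf x;\widehat{\mathbf x})\ge h(\mathbf x)-\sum_{i=1}^N h(x_i-\widehat x_i)\ge\frac12\log\frac{\det\mathsf K}{\det\mathsf E}.
$$

Under the SDC, equality is attained by $\mathbf x=\widehat{\mathbf x}+\mathbf z$ with independent $\widehat{\mathbf x}\sim\mathcal N(0,\mathsf K-\mathsf E)$ and $\mathbf z\sim\mathcal N(0,\mathsf E)$.

## III. Compression with Arbitrary Covariance

In general, $R(\mathsf e)=\frac12\log(\det\mathsf K/\det\mathsf D^\star)$ by [4], where $\mathsf D^\star$ is the unique solution of

$$
\max\ \det\mathsf D\quad\text{subject to}\quad 0\prec\mathsf D\preceq\mathsf K,\quad \mathsf D_{ii}\le e_i\ \text{ for all } i.\tag{4}
$$

The optimal reconstruction has covariance $\mathsf M=\mathsf K-\mathsf D^\star$. Let $\mathcal S=\{i:\mathsf D^\star_{ii}=e_i\}$ be the set of active constraints.

**Theorem 1** ([1, Theorem 2]). *Under the assumptions of Section II-A,*

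$$
\mathsf r(\mathsf M)\le\min\{|\mathcal S|,\ n_+(\mathsf K-\mathsf E)\}.
$$

*Proof:* Write $\mathsf D=\mathsf D^\star$ and $d_i=\mathsf D_{ii}$. The space $\mathsf D^{-1}\operatorname{range}(\mathsf M)$ has dimension $\mathsf r(\mathsf M)$. It therefore suffices to show that each nonzero $\mathsf v$ in this space is supported on $\mathcal S$ and satisfies $\mathsf v^{\mathsf T}(\mathsf K-\mathsf E)\mathsf v>0$. Put $\mathsf u=\mathsf D\mathsf v$. Since $\mathsf u$ lies in the range of $\mathsf M\succeq0$, we may rescale $\mathsf v$ so that $\mathsf u\mathsf u^{\mathsf T}\preceq\mathsf M$.

Fix $i$. Let $b=[u_iv_i]^+/d_i$ if $i\in\mathcal S$, and let $b=0$ otherwise. For $t\ge0$, define

$$
\mathsf D_t=\mathsf D+\mathsf u\mathsf u^{\mathsf T}-(\mathsf u-tv_i\delta_i)(\mathsf u-tv_i\delta_i)^{\mathsf T}-\frac{2tb}{d_i}\,\mathsf D\delta_i\delta_i^{\mathsf T}\mathsf D .
$$

Then $\mathsf D_0=\mathsf D$ and $\mathsf D_t\preceq\mathsf D+\mathsf u\mathsf u^{\mathsf T}\preceq\mathsf K$. The $i$-th diagonal entry is at most $d_i+2t(u_iv_i-bd_i)$, and no other diagonal entry increases. So $\mathsf D_t$ is feasible in Eq. (4) for small $t$, and optimality gives

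$$
0\ge\frac{\mathrm d}{\mathrm dt}\ln\det\mathsf D_t\Big|_{t=0}=\operatorname{tr}(\mathsf D^{-1}\dot{\mathsf D}_0)=2v_i^2-2b .
$$

If $v_i\ne0$, this forces $b>0$, so $i\in\mathcal S$ and $e_iv_i^2\le e_ib=u_iv_i$. The inequality $e_iv_i^2\le u_iv_i$ is trivial if $v_i=0$. Summing over $i$ gives $\mathsf v^{\mathsf T}\mathsf E\mathsf v\le\mathsf u^{\mathsf T}\mathsf v=\mathsf v^{\mathsf T}\mathsf D\mathsf v$. Consequently,

$$
\mathsf v^{\mathsf T}(\mathsf K-\mathsf E)\mathsf v\ge\mathsf v^{\mathsf T}\mathsf M\mathsf v\ge(\mathsf u^{\mathsf T}\mathsf v)^2=(\mathsf v^{\mathsf T}\mathsf D\mathsf v)^2>0.\qquad\blacksquare
$$

The perturbation respects $\mathsf D\preceq\mathsf K$ because it varies factors of $\mathsf M$ rather than $\mathsf M$ itself. This device is familiar from semidefinite programming [7].

**Corollary 1** ([1, Theorem 1]). *We have $\det\mathsf M>0$ if $\mathsf K\succ\mathsf E$, and $\det\mathsf M=0$ otherwise.*

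*Proof:* If $\mathsf K\succ\mathsf E$, then $\mathsf E$ is feasible in Eq. (4) and is optimal by Hadamard's inequality, so $\mathsf M\succ0$. If $\mathsf M\succ0$, then Theorem 1 gives $n_+(\mathsf K-\mathsf E)=N$. $\blacksquare$

## IV. Compression with 2TC Covariance

### A. The 2TC Model and a Bordering Lemma

A 2TC source has one central component and $N-1$ peripheral components, with covariance

$$
\mathsf K=\begin{pmatrix}1&\rho_1\mathbf 1^{\mathsf T}\\ \rho_1\mathbf 1&(1-\rho_0)\mathsf I+\rho_0\mathbf 1\mathbf 1^{\mathsf T}\end{pmatrix},\qquad \rho_0,\rho_1\in[0,1).\tag{5}
$$

Each row of $\mathsf K-\mathsf E$ is constant to the right of the diagonal. The next lemma tells us when such a row can be added without losing semidefiniteness.

**Lemma 1.** *Suppose $\mathsf B=\operatorname{diag}(a_1,\dots,a_n)+\rho_0\mathbf 1\mathbf 1^{\mathsf T}\succeq0$. Let $\chi=\sum_i1/a_i$, with $\chi=\infty$ and $1/\chi=0$ if some $a_i=0$. Then $\chi\neq0$ and $c=\rho_0+1/\chi\ge0$. Moreover, for $\alpha\ge0$ and $r\in\mathbb R$,*

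$$
\begin{pmatrix}\alpha&r\mathbf 1^{\mathsf T}\\ r\mathbf 1&\mathsf B\end{pmatrix}\succeq0\quad\Longleftrightarrow\quad \alpha c\ge r^2 .
$$

*Proof:* We first find weights $\mathsf w$ such that

$$
\mathbf 1^{\mathsf T}\mathsf w=1,\qquad \mathsf B\mathsf w=c\mathbf 1 .
$$

If some $a_i=0$, take $\mathsf w=\delta_i$. Otherwise, $\mathsf u=(1/a_i)_i$ satisfies $\mathsf B\mathsf u=(1+\rho_0\chi)\mathbf 1$, and we take $\mathsf w=\mathsf u/\chi$. The division is allowed, since $\chi=0$ would give $\mathsf u^{\mathsf T}\mathsf B\mathsf u=0$ and $\mathsf B\mathsf u\ne0$, contrary to $\mathsf B\succeq0$. In both cases $c=\mathsf w^{\mathsf T}\mathsf B\mathsf w\ge0$.

Write any $\mathsf y\in\mathbb R^n$ as $s\mathsf w+\mathsf z$, where $s=\mathbf 1^{\mathsf T}\mathsf y$. Then $\mathbf 1^{\mathsf T}\mathsf z=0$, and hence $\mathsf z^{\mathsf T}\mathsf B\mathsf w=0$. The quadratic form of the bordered matrix at $(t,\mathsf y)$ is therefore

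$$
\big(\alpha t^2+2rts+cs^2\big)+\mathsf z^{\mathsf T}\mathsf B\mathsf z .\tag{6}
$$

The last term is non-negative and vanishes at $\mathsf z=0$. So the matrix is positive semidefinite exactly when the bracket is non-negative for all $t,s$, that is, when $\alpha c\ge r^2$. $\blacksquare$

### B. The SDC Region and Its RDF

Order the peripheral components so that $e_2\ge\dots\ge e_N$, and put

$$
a_i=1-\rho_0-e_i,\qquad \chi_j=\sum_{i=j}^N\frac1{a_i},\qquad c_j=\rho_0+\frac1{\chi_j}.
$$

The fractions in Eqs. (8) and (9) below are $\rho_0^2/c_3$ and $\rho_1^2/c_2$. We use this form to interpret them when a denominator vanishes, a case left implicit in [1]. As in Lemma 1, $1/\chi_j=0$ if $a_i=0$ for some $i\ge j$. We read $r^2/0$ as $+\infty$ for $r\ne0$ and as $0$ for $r=0$. The inequalities are tested in order, and the proof shows that each is defined once the preceding ones hold.

**Theorem 2** (Main theorem, [1, Theorem 3]). *Let $N\ge3$, let $\mathsf K\succ0$ be as in Eq. (5), and let $\mathsf e\in(0,1]^N$ be ordered as above. Then $\mathsf K\succeq\mathsf E$ is equivalent to the three inequalities*

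$$
e_3\le1-\rho_0,\tag{7}
$$

$$
e_2\le1-\frac{\chi_3\rho_0^2}{1+\chi_3\rho_0},\tag{8}
$$

$$
e_1\le1-\frac{\chi_2\rho_1^2}{1+\chi_2\rho_0}.\tag{9}
$$

*On this region,*

$$
R(\mathsf e)=\sum_{i=2}^N\frac12\log\frac{1-\rho_0}{e_i}+\frac12\log\frac{1+(N-1)\frac{\rho_0-\rho_1^2}{1-\rho_0}}{e_1}.\tag{10}
$$

*For $\rho_0=\rho_1=\rho$, this becomes*

$$
R(\mathsf e)=\sum_{i=1}^N\frac12\log\frac{1-\rho}{e_i}+\frac12\log\frac{1+(N-1)\rho}{1-\rho}.\tag{11}
$$

*If $\rho\in(0,1)$ is fixed and $N\to\infty$ with the SDC holding, then*

$$
\frac{R(\mathsf e)}N=\frac12\log\frac{1-\rho}{e_g}+\Theta\Big(\frac{\log N}{N}\Big),\qquad e_g=\Big(\prod_{i=1}^Ne_i\Big)^{1/N}.\tag{12}
$$

*For $\rho=0$ the remainder in Eq. (12) is zero.*

*Proof:* Let $\mathsf A_j=(\mathsf K-\mathsf E)[\{j,\dots,N\}]$. For $j=2,3$, we have

$$
\mathsf A_j=\operatorname{diag}(a_j,\dots,a_N)+\rho_0\mathbf 1\mathbf 1^{\mathsf T},\qquad a_2\le\dots\le a_N .
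$$

Testing the SDC on $\delta_2-\delta_3$ gives $0\le a_2+a_3\le2a_3$, so Eq. (7) is necessary. Assume it from now on. Then $a_3,\dots,a_N\ge0$, and so $\mathsf A_3\succeq0$. We apply Lemma 1 twice.

- With $\mathsf B=\mathsf A_3$, it shows that $\mathsf A_2\succeq0$ if and only if $(1-e_2)c_3\ge\rho_0^2$. This is Eq. (8).
- When $\mathsf A_2\succeq0$, taking $\mathsf B=\mathsf A_2$ shows that $\mathsf A_1\succeq0$ if and only if $(1-e_1)c_2\ge\rho_1^2$. This is Eq. (9).

The SDC is the statement $\mathsf A_1\succeq0$, and it implies $\mathsf A_2\succeq0$. This proves the equivalence.

Under the SDC, Eq. (1) is an equality by Section II-B, so it remains to find $\det\mathsf K$. Subtracting $\rho_1$ times the first row from each other row gives

$$
\begin{aligned}
\det\mathsf K&=\det\big((1-\rho_0)\mathsf I_{N-1}+(\rho_0-\rho_1^2)\mathbf 1\mathbf 1^{\mathsf T}\big)\\
&=(1-\rho_0)^{N-1}\Big(1+(N-1)\frac{\rho_0-\rho_1^2}{1-\rho_0}\Big),
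\end{aligned}\tag{13}
$$

because $\mathbf 1\mathbf 1^{\mathsf T}$ has eigenvalues $N-1,0,\dots,0$. This gives Eq. (10), and setting $\rho_0=\rho_1$ gives Eq. (11). The remainder in Eq. (12) is exactly $\frac1{2N}\log\big(1+\frac{N\rho}{1-\rho}\big)$, which proves the last two claims. $\blacksquare$

**Remark 1.** For $N=2$, the matrix $\mathsf A_2=(1-e_2)$ is automatically positive semidefinite. The second application of Lemma 1 shows that the SDC is Eq. (9) alone, and the rate formulas are unchanged. $\lozenge$

The proof also explains the inequalities. Under the SDC, $\mathsf K-\mathsf E$ is the covariance of the reconstruction, and $c_j$ is the variance of the $\mathsf w$-weighted mean of $\widehat x_j,\dots,\widehat x_N$. Eqs. (8) and (9) are the Cauchy–Schwarz inequality between that mean and $\widehat x_{j-1}$. Eq. (6) shows that adding $\widehat x_{j-1}$ imposes no other condition.

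The exponential decay stated in [1, Theorem 4] now follows with bounds on both sides. By Eq. (13), fixed correlations must satisfy $\rho_1^2\le\rho_0$ if $\mathsf K\succ0$ is to hold for every $N$.

**Corollary 2.** *Let $N\ge3$, let $\mathsf K$ be as in Eq. (5) with $\rho_1^2\le\rho_0$, and let $e_1,\dots,e_N$ be independent and uniform on $(0,1]$. Then*

$$
\frac{(1-\rho_0)^N}{3N^2}\le P(\mathsf K\succeq\mathsf E)\le(N-1)(1-\rho_0)^{N-2}.
$$

*Proof:* By Eq. (7), the SDC allows at most one peripheral constraint to exceed $1-\rho_0$. A union bound gives the upper estimate.

For the lower estimate, put $\eta=(1-\rho_0)/N^2$. Suppose that $e_1\le\eta$ and that $a_i\ge(1-\rho_0)/N$ for all $i\ge2$. Then $\mathsf A_2\succeq0$ and $c_2\ge\rho_0+\eta$, so

$$
(1-e_1)c_2\ge(1-\eta)(\rho_0+\eta)\ge\rho_0\ge\rho_1^2 .
$$

The SDC follows from Lemma 1. The event just considered has probability $(1-\rho_0)^N(1-1/N)^{N-1}/N^2$, and $(1-1/N)^{N-1}>1/3$. $\blacksquare$

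## V. Conclusion

For 2TC covariances with non-negative correlations, the SDC region of Chen et al. follows from one test vector and two uses of Eq. (6). The RDF on that region then needs only a row reduction. For arbitrary positive definite covariances, their two bounds on the reconstruction dimension follow together from one perturbation of the optimal distortion matrix.
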